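# Lower Bounds on the Size and Dimension of Symmetric Equilibria in Two-Bidder Simultaneous Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabinovich, Naroditskiy, Gerding and Jennings compute symmetric equilibria of simultaneous auctions in which a scalar type multiplies a common valuation of bundles. Their output is a list of type intervals, each with one bid vector. We show that this list can be forced to be long and irregular, already with two bidders. Suppose that the valuation is nondecreasing, not additive, and constant-sum (every division of the items has the same total value). With continuous bids and Vickrey, first-price or all-pay pricing, no pure symmetric equilibrium is then monotone on any set of types of positive probability. Moreover, the bids of every symmetric equilibrium, measured by their expected payments, have Hausdorff dimension at least two. Dimension two is attained under complete information. If the valuation is also strictly increasing, every symmetric $\epsilon$-equilibrium of all-pay auctions with bid increment $\delta$ uses $\Omega(1/(\epsilon+\delta^2))$ bid vectors. For $\delta\le\sqrt\epsilon$ and types with a density, this is optimal up to a polylogarithmic factor. Finally, for any fixed even number $k$ of Vickrey auctions, we construct bid sets $B$, valuations and type distributions for which every symmetric equilibrium uses $\Omega(|B|^{k/2})$ bid vectors.

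*Keywords:* Algorithmic Game Theory, Bayes-Nash Equilibrium, Simultaneous Auctions, Support Size, Hausdorff Dimension

## 1. Introduction

We ask how simple an equilibrium of simultaneous auctions can be when each bidder's private information is a single number. In the model of Rabinovich et al. [1], a bidder of type $\theta$ values a bundle $S$ at $\theta\phi(S)$, where the *complementarity structure* $\phi$ is common to all bidders. Given $k$ auctions and a finite bid set $B$, their algorithm runs fictitious play over all $|B|^k$ bid vectors. It then returns a pure strategy as a list of type intervals with one bid vector each.

For complementary items, the computed bids increase with the type, and such a strategy uses at most $k|B|$ bid vectors. For strong substitutes, no general pattern was found. It is nevertheless natural to expect that a scalar type traces out a reasonable curve of bids. If so, the method could be improved in two ways. The bid set could be refined to a continuum, giving piecewise monotone bid functions, and the enumeration of $B^k$ could be replaced by following a curve through roughly $|B|$ points.

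We prove that neither improvement is possible in general. Our main argument concerns *constant-sum* structures, for which $\phi(S)$ plus the value of the complementary bundle does not depend on $S$. Three identical items with marginal values $1,\,1.01,\,1$ are an example. For such structures we find a random perturbation of the bids, of size $\rho$, that costs only $O(\rho^2)$. Its gain is at least proportional to the probability that the two bidders' bid vectors lie within $\rho$ of each other. On a curve this probability is of order at least $\rho$, so the perturbation is profitable.

Our contributions, all for symmetric equilibria with two bidders, are the following.

- For every nondecreasing, non-additive, constant-sum structure and every type distribution, an equilibrium with continuous bids gives probability zero to every monotone curve. Measured by expected payments, its bids have dimension at least two (Theorem 1). This holds under Vickrey, first-price and all-pay pricing.

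- If the structure is also strictly increasing, an $\epsilon$-equilibrium with continuous bids needs $\Omega(1/\epsilon)$ bid vectors and $\Omega(1/\sqrt\epsilon)$ monotone pieces. On an equally spaced all-pay grid of step $\delta$, the same bounds hold with $\epsilon+\delta^2$ in place of $\epsilon$. Exact equilibria there need $\Omega(|B|^2)$ bid vectors, even with three items and uniform types (Theorem 2). On Vickrey and first-price grids our bound depends on the probability of ties (Corollary 1).

- For every structure, finite bid set and type density, $O(\epsilon^{-1}\log^{k+1/2}(1/\epsilon))$ intervals suffice for a pure $\epsilon$-equilibrium, when values and bids are bounded and $k$ is fixed (Theorem 3).

- For an even number of Vickrey auctions, every exact equilibrium can be forced to use $\Omega_k(|B|^{k/4})$ bid vectors on equally spaced grids in $[0,1]$, and $\Omega_k(|B|^{k/2})$ on narrower grids (Theorem 4). No assumption on ties is needed, but the structure and the type distribution depend on the grid.

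Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops the perturbation, which Sections 5 and 6 apply to exact and approximate equilibria. Section 7 treats many Vickrey auctions, and Section 8 concludes.

## 2. Related Work

The closest work concerns the *chopstick auction*, in which two bidders with complete information each need two of three items. Szentes and Rosenthal [2] found an equilibrium that is uniform on the surface of a tetrahedron. Ewerhart [3] found another, supported on a self-similar fractal. Both supports have dimension two. These are constructions of particular equilibria. We show that dimension two is necessary, for a whole class of valuations and with arbitrary scalar private values. We know of no earlier lower bound of this kind.

Monotone equilibria exist under the conditions of Athey [4] and McAdams [5]. Gentry et al. [6] obtain them, for a suitable order on types, in simultaneous auctions of complements with finite bid sets. Gerding et al. [7] show that best responses for substitutes can be non-monotone. Khan, Rath and Sun [8] construct a game with a continuum of actions and diffuse types that has no pure equilibrium. In contrast, we work in standard auctions, exclude monotonicity on every set of types of positive probability, and quantify its failure.

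Sampling gives $\epsilon$-equilibria of support $O(\epsilon^{-2}\log m)$ in two-player games with $m$ actions [9, 10], and lower bounds are known for specially chosen payoff matrices [9, 11]. Bichler and Ghosh [12] use sampling in Blotto games to obtain supports independent of the numbers of troops and battlefields. For a fixed number of auctions we show that the correct order is $1/\epsilon$, up to logarithms. Cai and Papadimitriou [13] prove computational hardness for Bayesian simultaneous auctions with richer types. Our bounds concern the size of the output and need no complexity assumption.

Several ingredients have precedents. Changing the pricing rule by relabelling bids with expected payments is the idea of Szentes [14]; we also need to handle atoms and approximate equilibria. Dividing utilities by types makes our all-pay game strategically zero-sum in the sense of Moulin and Vial [15]. Balagué et al. [16] derive dimension bounds from optimality under small perturbations, for minimisers of interaction energies. Our upper bound is an application of a discrepancy theorem of Aistleitner, Bilyk and Nikolov [17].

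## 3. Simultaneous Auctions with Scalar Types

Two bidders compete for the items $K=\{1,\dots,k\}$. Their types are drawn independently from a distribution $F$ on $(0,1]$. We allow atoms unless stated otherwise, so complete information ($\theta\equiv1$) is included. Type $\theta$ values $S\subseteq K$ at $\theta\phi(S)$, where $\phi(\emptyset)=0$.

Each bidder submits a vector in $B^k$, where $B$ is either $[0,\infty)$ or a finite subset of it. Ties are broken by independent fair coins, so a bid $b$ beats $b'$ with probability
$$w(b,b')=\tfrac12\bigl(1+\operatorname{sgn}(b-b')\bigr).$$
Its expected payment $p(b,b')$ is $b'w(b,b')$ under Vickrey pricing, $b\,w(b,b')$ under first-price pricing, and $b$ under all-pay pricing.

Let $\psi(\sigma)=\sum_{T\subseteq K}c_T\prod_{i\in T}\sigma_i$ be the multilinear polynomial that equals $\phi(S)-\phi(K)/2$ when $\sigma$ is $+1$ on $S$ and $-1$ elsewhere. We describe a strategy, pure or mixed, by the random *state* $\omega=(\theta,X)$, consisting of a type and its bid vector. The opponent's state $\omega'=(\theta',Y)$ is an independent copy. The expected utility of bidding $x$ is
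$$\hat u(\theta,x)=\theta\Bigl(\tfrac12\phi(K)+\mathbb E\,\psi(\operatorname{sgn}(x-Y))\Bigr)-\sum_{i\in K}C_i(x_i),\qquad C_i(b)=\mathbb E\,p(b,Y_i),$$
where signs are taken coordinatewise.

**Definition 1.** *The regret of a state is $R(\omega)=\sup_{x\in B^k}\hat u(\theta,x)-\hat u(\theta,X)$. A strategy is an $\epsilon$-equilibrium if $\mathbb ER\le\epsilon$, and an equilibrium if $\mathbb ER=0$.*

Thus all equilibria in this paper are symmetric. If $B$ is finite and $F$ has a density, a pure equilibrium exists [1, Proposition 1].

**Definition 2.** *A closed set $W\subseteq\mathbb R^k$ is monotone if it is totally ordered coordinatewise after reversing some of the axes. For a strategy, $N$ is the least number of bid vectors, and $L$ the least number of monotone sets, that together contain $X$ almost surely. Either may be infinite.*

If every bid of a pure strategy is nondecreasing or nonincreasing on a set of types, then those types bid within a monotone set. Hence $L$ bounds the number of monotone pieces from below, while $N$ bounds the number of intervals in the output of [1].

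**Observation 1.** *Label the bids in each auction by a nondecreasing function with values in $\{0,\dots,n-1\}$. Then a monotone set has at most $kn$ different label vectors. Also, if an event of probability $q$ is divided into $m$ classes, two independent draws fall in a common class with probability at least $q^2/m$.*

The first claim holds because the sum of the labels, signed according to the reversed axes, distinguishes the label vectors. The second is the Cauchy–Schwarz inequality.

**Definition 3.** *The structure $\phi$ is constant-sum if $\phi(S)+\phi(K\setminus S)=\phi(K)$ for all $S$.*

**Example 1.** *Let zero, one, two and three identical items be worth $0,\alpha,1-\alpha,1$, where $0\le\alpha<1/2$. This structure is constant-sum, with $c_{\{1,2,3\}}=(3\alpha-1)/4$. It is additive only for $\alpha=1/3$, and strictly increasing for $\alpha>0$.*

*The case $\alpha=0$ is the chopstick auction. Suppose there that both bidders bid $x$, and one of them adds a uniformly chosen vector among $\rho(-1,1,1)$, $\rho(1,-1,1)$, $\rho(1,1,-1)$ and $\rho(-1,-1,-1)$. Her average bids do not change, but her chance of winning at least two items rises from $1/2$ to $3/4$.*

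## 4. A Perturbation for Constant-Sum Structures

In this section we turn Example 1 into a deviation against an arbitrary strategy. Throughout Sections 4, 5 and 6.1, $\phi$ is nondecreasing, constant-sum and not additive, and is scaled so that $\phi(K)=1$.

The polynomial $\psi$ is then odd, and it is nondecreasing in each variable on $[-1,1]^k$. Since $\phi$ is not additive, $\psi$ has degree at least three. We fix a set $T$ of maximum size with $c_T\ne0$, and put $c=|c_T|$. In these sections $0\in B$. Bidding zero everywhere gives nonnegative utility, so
$$\sum_i C_i(X_i)\le\theta+R(\omega).\tag{1}$$

### 4.1. Measuring Bids by Payments

Each $C_i$ is nondecreasing on $[0,\infty)$, and $C_i(b)$ is the average of the one-sided limits $C_i(b-)$ and $C_i(b+)$, where $C_i(0-)=0$. Using independent uniform variables $U_i$ on $(0,1)$, define the *payment vector* $Z$ by
$$Z_i=(1-U_i)\,C_i(X_i-)+U_i\,C_i(X_i+).\tag{2}$$
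Then $\mathbb E[Z_i\mid\omega]=C_i(X_i)$ and $Z_i\le2C_i(X_i)$. The variable $U_i$ matters only at atoms of the bid distribution, and under all-pay pricing $Z=X$.

Let $Z'$ be the opponent's payment vector, and put
$$V(z)=\tfrac12+\mathbb E\,\psi(\operatorname{sgn}(z-Z'))\in[0,1].$$
The following lemma lets us reason as if pricing were all-pay.

**Lemma 1.** *Suppose that $B=[0,\infty)$ or that pricing is all-pay.*

*(i) Almost surely, $X_i>0$ implies $Z_i>0$, and $X_i<Y_i$ implies $Z_i<Z_i'$.*

*(ii) For every random vector $\tilde Z\in B^k$, almost surely*
$$\theta\,\mathbb E[V(\tilde Z)-V(Z)\mid\omega]\le R(\omega)+\sum_i\mathbb E[\tilde Z_i-Z_i\mid\omega].$$

*Proof.* See Appendix A. □

### 4.2. Balanced Moves

A *move* for item $i$ is a pair of random numbers $0\le Z_i^-\le Z_i^+$. They may depend on $\omega$, on $U_i$, and on further randomness used only for item $i$. Write
$$a_i^\pm(\omega,\omega')=\mathbb E[\operatorname{sgn}(Z_i^\pm-Z_i')\mid\omega,\omega'].$$
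The *effect* and the *drift* of the move are
$$d_i=\tfrac12(a_i^+-a_i^-)\ge0,\qquad \Delta_i(\omega)=\mathbb E\bigl[\tfrac12(Z_i^++Z_i^-)-Z_i\mid\omega\bigr].$$
The move is *balanced* if $a_i^+(\omega,\omega')+a_i^-(\omega',\omega)\ge0$ almost surely. In words, my moving up helps me at least as much as my opponent's moving down. An equal mixture of two balanced moves is balanced, and its effect and drift are the averages of theirs.

Given a move for each $i\in T$, draw $\xi\in\{\pm1\}^T$ uniformly subject to $\prod_{i\in T}\xi_i=\operatorname{sgn}c_T$. Set $\tilde Z_i=Z_i^{\xi_i}$ for $i\in T$ and $\tilde Z_i=Z_i$ otherwise, and let
$$G(\omega)=\mathbb E[V(\tilde Z)-V(Z)\mid\omega].$$
Each $\xi_i$ is unbiased. Hence, at states where $\tilde Z$ always lies in $B^k$, Lemma 1 gives
$$\theta\,G(\omega)\le R(\omega)+\sum_{i\in T}\Delta_i(\omega).\tag{3}$$

**Lemma 2.** *If all the moves are balanced, then $\mathbb EG\ge c\,\mathbb E\prod_{i\in T}d_i$.*

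*Proof.* For $i\in T$ let $m_i=(a_i^++a_i^-)/2$. For $i\notin T$ let $m_i=\mathbb E[\operatorname{sgn}(Z_i-Z_i')\mid\omega,\omega']$. Given $\omega,\omega'$ and $\xi$, the signs of $\tilde Z_i-Z_i'$ are independent. Their means are $m_i+\xi_id_i$ on $T$ and $m_i$ elsewhere.

The product of the $\xi_i$ over any nonempty proper subset of $T$ has mean zero, and no monomial of $\psi$ strictly contains $T$. Expanding $\psi$ therefore gives
$$\mathbb E[\psi(\operatorname{sgn}(\tilde Z-Z'))\mid\omega,\omega']=\psi(m(\omega,\omega'))+c\prod_{i\in T}d_i.$$

Balance implies $m(\omega,\omega')\ge-m(\omega',\omega)$ coordinatewise. As $\psi$ is nondecreasing and odd,
$$\psi(m(\omega,\omega'))+\psi(m(\omega',\omega))\ge0.$$
The two states are exchangeable, so $\mathbb E\,\psi(m)\ge0$. Exchangeability and oddness also give $\mathbb E\,\psi(\operatorname{sgn}(Z-Z'))=0$, which completes the proof. □

One move will be used in both applications. If $C_i$ jumps at $X_i$, the *tie move* obtains $Z_i^+$ and $Z_i^-$ by replacing $U_i$ in (2) with $3/4$ and $1/4$. Otherwise it sets $Z_i^\pm=Z_i$. Its drift is zero. By Lemma 1(i), it almost surely leaves comparisons of unequal bids unchanged. If $X_i=Y_i$ is a jump point, then $a_i^\pm=\pm1/2$, so the effect is $1/2$. The tie move is thus balanced, and it remains so if it is applied at only some of the jump points.

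## 5. Equilibria with Continuous Bids

We now show that equilibrium bids cannot follow a curve of the expected kind.

**Theorem 1.** *Let $\phi$ be nondecreasing, constant-sum and not additive, and let $B=[0,\infty)$. For any $F$ and any of the three pricing rules, every equilibrium satisfies:*

*(a) $\Pr(X\in W)=0$ for every monotone set $W$;*

*(b) $\Pr(Z\in E)=0$ for every Borel set $E$ of Hausdorff dimension less than two.*

*Proof.* We first bound the probability that the two bidders bid close to each other, and then derive both claims from this bound.

Fix $0<\rho<1$. The *scaling move* is
$$Z_i^+=e^\rho Z_i+\rho^2\theta,\qquad Z_i^-=e^{-\rho}Z_i.$$
It is balanced because
$$\operatorname{sgn}(e^\rho z+\rho^2\theta-z')\ge\operatorname{sgn}(e^\rho z-z')=-\operatorname{sgn}(e^{-\rho}z'-z).$$
For each $i\in T$, use an equal mixture of the scaling move and the tie move. Since $R=0$, inequality (1) gives
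$$\Delta_i=\tfrac12\bigl[(\cosh\rho-1)C_i(X_i)+\rho^2\theta/2\bigr]\le\rho^2\theta.$$
By (3), $G\le k\rho^2$ almost surely.

Call item $i$ *close* if $X_i=Y_i$ or $e^{-\rho}Z_i\le Z_i'\le e^\rho Z_i$. In the second case the scaling move has $Z_i^-\le Z_i'<Z_i^+$. In the first case, either $Z_i=Z_i'$ or the tie move has effect $1/2$. Therefore
$$d_i\ge\tfrac14\Pr(i\text{ is close}\mid\omega,\omega').$$
These events are conditionally independent across items, so Lemma 2 yields
$$\Pr(\text{every }i\in T\text{ is close})\le4^kk\rho^2/c.\tag{4}$$

(a) Suppose that $\Pr(X\in W)>0$. Each marginal has countably many atoms. Using Lemma 1(i), we can therefore choose $T_0\subseteq T$, bids $(b_i)_{i\in T_0}$ and $a\in(0,1)$ such that the following event has probability $q>0$:
$$X\in W,\qquad X_i=b_i\ \ (i\in T_0),\qquad Z_i=C_i(X_i)\in[a,1/a]\ \ (i\in T\setminus T_0).$$
Classify this event by the labels $\lfloor\rho^{-1}\log(C_i(X_i)/a)\rfloor$ for $i\in T\setminus T_0$. By Observation 1 there are $O(1/\rho)$ classes. Two draws in a common class are close in every item of $T$. The left side of (4) is thus $\Omega(q^2\rho)$, a contradiction as $\rho\to0$.

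(b) Suppose that $\Pr(Z\in E)>0$. Passing to a subset, we may assume that $E$ is a compact subset of $(\{0\}\cup[a,\infty))^k$ for some $a>0$. If $Z,Z'\in E$ and $\|Z-Z'\|\le a\rho$, then every item is close. By (4),
$$\Pr(Z,Z'\in E,\ \|Z-Z'\|\le r)=O(r^2).$$
Summing over dyadic values of $r$ shows that $\mathbb E[\|Z-Z'\|^{-s};\,Z,Z'\in E]$ is finite for every $0<s<2$. A compact set carrying a nonzero finite measure $\nu$ with $\iint\|z-z'\|^{-s}\,d\nu\,d\nu<\infty$ has dimension at least $s$ [18, Theorem 4.13]. Hence $E$ has dimension at least two. □

Part (b) holds for the bids $X$ themselves under all-pay pricing. It also does so whenever the marginal bid distributions have bounded densities, since $Z$ is then a locally Lipschitz function of $X$. In particular, a pure all-pay equilibrium cannot be Hölder continuous with exponent above $1/2$ on any set of types of positive probability.

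The number two cannot be raised. The first-price chopstick equilibrium of [2] lies on the surface of a tetrahedron and has uniform marginals, so its payment vector lies in a set of dimension two.

## 6. Approximate Equilibria and Finite Bid Sets

Theorem 1 does not assert that an equilibrium with continuous bids exists. We now give a quantitative version that covers finite games, and then show that its bound on $N$ is nearly optimal.

### 6.1. The Lower Bound

**Theorem 2.** *Let $\phi$ be strictly increasing, constant-sum and not additive, with $\phi(K)=1$. There is $\kappa>0$, depending only on $\phi$ and $F$, such that every $\epsilon$-equilibrium satisfies*
$$N\ge\frac{\kappa}{\epsilon+\delta^2}\qquad\text{and}\qquad L\ge\frac{\kappa}{\sqrt{\epsilon+\delta^2}}$$
*in each of the following cases:*

*(a) all-pay pricing, $B=\{0,\delta,2\delta,\dots,2\}$ and $\epsilon\ge0$;*

*(b) any of the three pricing rules, $B=[0,\infty)$, $\delta=0$ and $\epsilon>0$.*

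*Proof.* We can no longer divide (3) by an arbitrarily small type. We therefore show that small payments are rare, and use a move that leaves them alone.

Let $\mu>0$ be the least marginal value of an item under $\phi$. Put $\beta=1/(8k)$, choose $\theta_0\in(0,1]$ with $\Pr(\theta<\theta_0)\le\beta$, and let $z_0=\theta_0\mu\beta^2/8$. Write $\lambda=\sqrt{\epsilon+\delta^2}$. Since $N,L\ge1$, by taking $\kappa$ small we may assume that $\lambda\le z_0/4$. Choose $\rho\in[\lambda,2\lambda]$, a multiple of $\delta$ in case (a).

*Step 1: small payments are rare.* Fix $i$ and let $A=\{Z_i\le2z_0,\ \theta\ge\theta_0\}$. On $A$, raise $Z_i$ to a fixed element of $B\cap(2z_0,3z_0]$. Conditionally on both bidders being in $A$, this raises the probability of winning item $i$ from $1/2$ to $1$. It never lowers that probability. Lemma 1(ii) gives
$$\tfrac12\theta_0\mu\Pr(A)^2\le\epsilon+3z_0\le4z_0.$$
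Thus $\Pr(A)\le\beta$, and $\Pr(Z_i\le2z_0)\le1/(4k)$.

Call a draw *good* if $Z_i>2z_0$ and $C_i(X_i)\le2$ for all $i$. Since $\Pr(R>1)\le\epsilon\le1/4$, inequality (1) shows that a draw is good with probability at least $1/2$.

*Step 2: the move.* Let $\pi(z)=\min\{1,(z-z_0)_+/z_0\}$. The *shift move* sets $Z_i^+=Z_i+\rho$ with probability $\pi(Z_i+\rho)$, and $Z_i^-=Z_i-\rho$ with probability $\pi(Z_i)$. Each otherwise equals $Z_i$. Its drift is at most $\rho^2/(2z_0)$.

To check balance, fix $Z_i=z$ and $Z_i'=z'$. The two expected signs in the definition sum to
$$\bigl(\pi(z+\rho)-\pi(z')\bigr)\bigl(\operatorname{sgn}(z+\rho-z')-\operatorname{sgn}(z-z')\bigr).$$
The second factor is nonnegative, and it vanishes unless $z'\le z+\rho$. The product is therefore nonnegative.

For each $i\in T$, use an equal mixture of the shift move and the tie move, applying the latter only when $C_i(X_i)>z_0$. We claim that
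$$G(\omega)\le\frac8{z_0}\Bigl(R(\omega)+\frac{k\rho^2}{z_0}\Bigr).\tag{5}$$
There are three cases.

- If $R\ge z_0/8$, then (5) follows from $G\le1$.
- If $R<z_0/8$ and $\theta\le z_0/8$, then (1) gives $C_i(X_i)\le z_0/4$. Hence $Z_i+\rho\le z_0$, nothing moves, and $G=0$.
- If $R<z_0/8$ and $\theta>z_0/8$, then $\tilde Z\in B^k$, because in case (a) inequality (1) gives $Z_i+\rho\le2$. Now (5) follows from (3).

Call item $i$ *close* if $Z_i>2z_0$ and either $X_i=Y_i$ or $|Z_i-Z_i'|<\rho$. When the item is close and $X_i=Y_i$ is a jump point, we have $C_i(X_i)>z_0$, so the tie move applies. In every other close case, the shift move surely has $Z_i^-<Z_i'<Z_i^+$. Thus again $d_i\ge\frac14\Pr(i\text{ is close}\mid\omega,\omega')$. Lemma 2 and (5) give
$$\Pr(\text{every }i\in T\text{ is close})\le\Gamma\lambda^2,\tag{6}$$
where $\Gamma$ depends only on $k$, $c$ and $z_0$.

*Step 3: counting.* Give a bid $b$ in auction $i$ the label
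$$\lfloor C_i(b-)/\rho\rfloor+\lfloor C_i(b+)/\rho\rfloor.$$
This is nondecreasing in $b$. On good draws it lies between $0$ and $4/\rho$, so it takes at most $5/\rho$ values. If $b<b'$ have the same label, all four floors involved are equal, so the corresponding payments in (2) differ by less than $\rho$.

Two good draws with the same label vector are consequently close in every item. If good draws take $n$ label vectors with positive probability, Observation 1 and (6) give $n\ge1/(4\Gamma\lambda^2)$. On the other hand, $n\le N$ and $n\le5kL/\rho\le5kL/\lambda$. Both bounds follow. □

For instance, take Example 1 with $\alpha=1/4$, uniform types and all-pay pricing. On the grids of case (a), every exact equilibrium needs $\Omega(|B|^2)$ intervals and $\Omega(|B|)$ monotone pieces. For the other pricing rules on a grid we obtain a trade-off.

**Corollary 1.** *Let $\phi$ be as in Theorem 2, with Vickrey or first-price pricing and a finite bid set containing $0$. An $\epsilon$-equilibrium with $\tau=\max_{i,b}\Pr(X_i=b)$ has $L\ge\kappa/\sqrt{\epsilon+k\tau}$.*

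*Proof.* Rounding a real bid down to $B$ does not increase its payment. It changes the allocation only if the opponent bids exactly the rounded amount. The strategy is therefore an $(\epsilon+k\tau)$-equilibrium with continuous bids, and Theorem 2(b) applies. □

Thus, as the grid is refined, ties can become negligible in exact equilibria only if the number of monotone pieces tends to infinity.

### 6.2. A Nearly Matching Upper Bound

We use the following result [17, Theorem 1]. For every probability measure on $[0,1]^d$ and every $n\ge2$, there are $n$ points whose empirical measure differs from it by $O_d((\log n)^{d-1/2}/n)$ on every axis-parallel box with a vertex at the origin.

**Theorem 3.** *Let $\phi$ be any structure with $|\phi|\le1$, let $F$ have a density, and let $B\subseteq[0,2]$ be finite. Under each pricing rule, and for every $n\ge2$, there is a pure $\epsilon$-equilibrium with at most $n$ intervals, where $\epsilon=O_k((\log n)^{k+1/2}/n)$.*

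*Proof.* Take an equilibrium $(\theta,X)$ and apply the quoted result to the law of $(F(\theta),X/2)$. Write the points as $(t^j,x^j/2)$ with $t^1\le\dots\le t^n$, and let $\gamma$ be their error bound. Round each coordinate of $x^j$ up to $B$, or down to $\max B$ if it is larger. The error of the distribution function on $[0,1]\times B^k$ remains at most $\gamma$.

Let $s(\theta)=x^j$ when $F(\theta)\in((j-1)/n,j/n]$, and $s(\theta)=x^1$ when $F(\theta)=0$. Since $F(\theta)$ is uniform, the fraction of indices with $t^j\le t$ is within $\gamma$ of $t$. It follows that the joint distribution functions of $(\theta,s(\theta))$ and $(\theta,X)$ differ by at most $2\gamma$.

Consider the utility of type $\theta$ bidding $x$ against $y$, either as a function of $y$ or as a function of $(\theta,x)$. It is a sum of $O_k(1)$ products of one-variable functions, each with supremum norm and total variation $O(1)$. It is thus a signed mixture of indicators of lower orthants, with total weight $O_k(1)$.

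Replacing the opponent's strategy by $s$ therefore changes $\hat u$ uniformly by $O_k(\gamma)$. Replacing the bidder's own strategy changes her expected utility by a further $O_k(\gamma)$. The expected regret of $s$ is $O_k(\gamma)$. □

In the setting of Theorem 2(a), with $\delta\le\sqrt\epsilon$ and a type density, the shortest pure $\epsilon$-equilibrium therefore has between $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\log^{k+1/2}(1/\epsilon))$ intervals.

## 7. Exact Equilibria of Many Vickrey Auctions

We return to Vickrey pricing on a finite grid, and show that the exponent of $|B|$ can grow with the number of items. Let $M\ge1$ be an integer with $M\delta\le1/2$, and put
$$B=\{\tfrac12+j\delta:\ j\in\mathbb Z,\ |j|\le M\},\qquad \ell=\min\{M,\lfloor\delta^{-1/2}\rfloor\}.$$

The building block is the *pair game*. It has two Vickrey auctions, complete information, value $1$ for both items, and value $0$ otherwise. Let $D(x,y)$ be the probability that the items go to different bidders when the bids are $x$ and $y$. Note that $D(x,y)=D(y,x)$ and $D(x,x)=1/2$.

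**Lemma 3.** *In every equilibrium of the pair game, $\mathbb E\,D(x,Y)\le126/\ell$ for every $x$ in the support.*

*Proof.* See Appendix B. □

Each pair must therefore use many bids. We add a small penalty that prevents different pairs from varying their bids in step.

**Theorem 4.** *For every even $k$ and every $B$ as above, there are a strictly increasing structure $\phi$ and a type distribution $F(\theta)=\theta^\nu$ such that every equilibrium of the $k$ Vickrey auctions has*
$$N\ge(\ell/256)^{k/2}.$$

*Proof.* Group the items into $r=k/2$ pairs, and write $x^{(j)}$ for the bids on pair $j$. For $\eta>0$ define the strictly increasing structure
$$\phi_\eta(S)=\#\{\text{pairs contained in }S\}+2\eta|S|-\eta\,\mathbf 1[S\text{ contains exactly one item of every pair}].$$

First let $\theta\equiv1$. The utility of $x$ is a sum of terms that each involve one pair, minus $\eta\,\mathbb E\prod_jD(x^{(j)},Y^{(j)})$. Given an equilibrium bid distribution $h$, consider the deviation that draws the $r$ pairs independently from their marginals under $h$. It leaves the single-pair terms unchanged, so it cannot reduce the penalty. Writing $\bar D_j(y)=\mathbb E\,D(X^{(j)},y)$, we obtain
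$$2^{-r}\sum_xh(x)^2\le\mathbb E\prod_jD(X^{(j)},Y^{(j)})\le\mathbb E\prod_j\bar D_j(Y^{(j)}).\tag{7}$$
The first inequality keeps only the event $X=Y$.

Let $h$ now be a limit point of such equilibria as $\eta\to0$. It satisfies (7) by continuity. It is also an equilibrium for $\eta=0$, so each of its pair marginals is an equilibrium of the pair game. Lemma 3 gives $\sum_xh(x)^2\le(252/\ell)^r$. By compactness, we can fix $\eta>0$ such that every complete-information equilibrium satisfies
$$\sum_xh(x)^2<(256/\ell)^r.\tag{8}$$

Next take $F(\theta)=\theta^\nu$, and let $h$ be a limit point of equilibrium bid distributions as $\nu\to\infty$. Each $x$ with $h(x)>0$ is a best response, along the sequence, for types tending to $1$. Hence $h$ is a complete-information equilibrium and satisfies (8). By compactness again, all equilibria satisfy (8) when $\nu$ is large enough. Finally, $N\ge1/\sum_xh(x)^2$. □

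The choice $\delta=1/(2M)$ gives an equally spaced grid on $[0,1]$, as used in [1], and $N=\Omega_k(|B|^{k/4})$. The choice $\delta=1/M^2$, with $M\ge2$, gives $N=\Omega_k(|B|^{k/2})$, the square root of the number of actions. These are also lower bounds on the running time of any algorithm that lists the intervals of an exact equilibrium.

## 8. Conclusions

A scalar type does not make symmetric equilibrium bidding one-dimensional. With two bidders and a nondecreasing, non-additive, constant-sum structure, there is no piecewise monotone equilibrium in continuous bids. With finitely many bids, exact equilibria can require at least the square root of the number of actions, up to a factor depending on $k$. Approximate equilibria are much shorter: for fixed $k$, about $1/\epsilon$ intervals always suffice, and all-pay auctions with three items can require that many.

Several questions remain open. We have not removed the dependence on ties from Corollary 1, and we do not know whether the exponents for exact equilibria in Theorems 2 and 4 are optimal. We also do not know whether the games of Theorem 1 have pure equilibria when $F$ has a density. Our perturbation relies on there being two bidders.

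## Appendix A. Proof of Lemma 1

Under all-pay pricing $Z=X$, and both claims are immediate. Consider Vickrey or first-price pricing with $B=[0,\infty)$. Under either rule, $C_i(b)\le b$, the jump of $C_i$ at $b$ is $b\Pr(Y_i=b)$, and
$$C_i(b-)-C_i(a+)\ge\mathbb E[Y_i;\ a<Y_i<b]\qquad(a<b).$$

Fix $z\ge0$. The positive bids with $C_i(b-)=C_i(b+)=z$ form an interval. This interval contains no atom, and its interior has probability zero by the last inequality. At a jump point, $Z_i$ has a continuous conditional distribution. Hence
$$\Pr(X_i>0,\ Z_i=z)=0\qquad\text{for every }z\ge0.\tag{A.1}$$
Taking $z=0$ proves the first part of (i). If $X_i<Y_i$, then $Z_i\le Z_i'$ and $Y_i>0$. Equality has probability zero by (A.1) and independence, which proves the second part.

Given $X$ and $Y$, the signs of $Z_i-Z_i'$ are thus independent with means $\operatorname{sgn}(X_i-Y_i)$, almost surely. By multilinearity,
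$$\hat u(\theta,X)=\mathbb E\Bigl[\theta V(Z)-\sum_iZ_i\Bigm|\omega\Bigr].$$
For (ii), it remains to show that $\theta V(z)-\sum_iz_i\le\sup_x\hat u(\theta,x)$ for every $z\ge0$. We imitate each $z_i$ independently by a random bid that depends on a small $\eta>0$.

- If $z_i=0$, bid $0$.
- If $z_i>0$ and $C_i(b+)<z_i$ for all $b$, bid $1/\eta$.
- Otherwise $z_i=(1-t)C_i(b-)+tC_i(b+)$ for some $b>0$ and $t\in[0,1]$. Bid $b+\eta$ with probability $t$, and $b-\eta$ with probability $1-t$.

As $\eta\to0$, the expected payment converges to at most $z_i$. The expected sign against $Y_i$ converges to $\mathbb E[\operatorname{sgn}(z_i-Z_i')\mid Y_i]$ almost surely. Indeed, in the third case both equal $2t-1$ when $Y_i=b$ is an atom, and all other comparisons agree by the monotonicity of $C_i$ and (A.1). Multilinearity and bounded convergence give the required inequality. □

## Appendix B. Proof of Lemma 3

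Since $D\le1$, we may assume that $\ell>126$, and hence $\delta<1/72$. Write $|x|=x_1+x_2$. We first describe the support, then find a bid that rarely ties, and finally compare it with the bids in the support.

*Step 1: the support is totally ordered.* Suppose that it contains $x,x'$ with $x_1<x_1'$ and $x_2>x_2'$. Payments are separable across items. So the total utility of the bids $(x_1',x_2)$ and $(x_1,x_2')$ exceeds that of $x$ and $x'$ by
$$\mathbb E\bigl[(w(x_1',Y_1)-w(x_1,Y_1))\,(w(x_2,Y_2)-w(x_2',Y_2))\bigr]\ge\tfrac14\Pr(Y=x)>0.$$
This contradicts the optimality of $x$ and $x'$.

*Step 2: the levels used in each auction are consecutive and include $1/2$.* The utility of $(a,b+\delta)$ minus that of $(a,b)$ is
$$\tfrac12\,\mathbb E\bigl[w(a,Y_1)-Y_2;\ Y_2\in\{b,b+\delta\}\bigr].\tag{B.1}$$
Suppose that level $b$ is used in auction 2 and $b+\delta\in B$ is not. Take the support point $(a,b)$ with the largest $a$. Then $w(a,Y_1)\ge1/2$ in (B.1), so $b\ge1/2$.

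Likewise, if $b$ is used and $b-\delta\in B$ is not, lowering the support point with the smallest $a$ shows that $b\le1/2$. These two facts exclude gaps and place $1/2$ between the extreme used levels. The same argument applies to auction 1. In particular, successive support points differ by $0$ or $\delta$ in each coordinate.

*Step 3: at most three support points share a given bid in either auction.* Suppose that $(a,b)$ and $(a,b')$ are in the support, with $b'\ge b+3\delta$. By Step 1, $Y_2<b'$ implies $Y_1\le a$. Since raising $b$ is not profitable, (B.1) forces $b+\delta\ge1/2$. Similarly, $Y_2>b$ implies $Y_1\ge a$, and since lowering $b'$ is not profitable, $b'-\delta\le1/2$. This contradicts $b+\delta<b'-\delta$. The other auction is symmetric.

*Step 4: a bid that rarely ties.* Extend the ordered support upwards by steps $(\delta,\delta)$ for as long as the grid allows. The resulting chain starts at or below $(1/2,1/2)$ and ends at or above it, with some coordinate equal to $1/2+M\delta$. It therefore has more than $M$ points, and one of them has $||x|-1|\le\delta$.

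Take $\ell$ consecutive points including this one. All of them have $||x|-1|\le2\ell\delta\le2/\ell$. Any bid vector shares a coordinate with at most six of them. So one of them, $x^*$, ties with $Y$ in some auction with probability at most $6/\ell$.

Without a tie, $x^*$ wins both items if $|Y|<|x^*|$ and neither item otherwise. Its payoff is then at least $(1-|Y|)_+-2/\ell$. With a tie, its payoff is at least $-|Y|\ge(1-|Y|)_+-2$. The equilibrium utility $u^*$ thus satisfies
$$u^*\ge\mathbb E(1-|Y|)_+-14/\ell.\tag{B.2}$$

*Step 5: splitting the pair is costly.* Against a bid $y$, winning both items or neither yields at most $(1-|y|)_+$. Winning only item 1 yields
$$-y_1=(1-|y|)_+-\max\{y_1,1-y_2\}.$$
We claim that this maximum is at least $1/9$ for every $y$ in the support. If $y_1<1/8$, the support takes at least $3/(8\delta)$ further steps to reach first coordinate $1/2$. By Step 3, the second coordinate grows by at least $1/8-\delta\ge1/9$ during these steps. Bids are at most $1$, so $1-y_2\ge1/9$, as claimed. The same bound applies to winning only item 2.

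Every $x$ in the support earns $u^*$, and hence
$$u^*\le\mathbb E(1-|Y|)_+-\tfrac19\,\mathbb E\,D(x,Y).$$
Together with (B.2), this gives $\mathbb E\,D(x,Y)\le126/\ell$. □
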